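# The Worst-Case Loss of Greedy Subset Negotiation in Network Resource Sharing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the resource sharing game of Hailu, Freij-Hollanti, Dowhuszko and Tirkkonen, $N$ operators bid greedily on one subset of operators at a time, in an order fixed by an agreed rule. We determine how much the best such rule can achieve when each operator schedules a fixed number $U$ of users with proportional fairness, channel gains are arbitrary, and spectrum is private by default. Even if the order is chosen with full knowledge of the channels, the geometric mean rate can fall below the optimum by a factor of order $N^{\beta}$, where $\beta=\beta(U)\ge 1-1/\sqrt U$ is explicit. A suitable order always matches this bound, up to a constant if $U$ is not a perfect square and up to $O(\log N)$ if it is. More generally, for fixed $d\le U$, confining each operator to $d$ shared subbands has worst-case loss exponent exactly $\beta(U/d)$.

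## I. Introduction

Operators that share spectrum cannot be expected to reveal their utilities, and they usually exchange no money. Their negotiations are therefore often modelled as games with a prescribed protocol. In [2], [3], operators propose how much spectrum to share, and a minimum rule resolves the proposals under instantaneous reciprocity. In [4], any number of operators negotiate their contributions to one common pool.

Hailu, Freij-Hollanti, Dowhuszko and Tirkkonen [1] extended instantaneous reciprocity to all subsets of $N$ operators. An operator may belong to many subsets at once, because its users are sensitive to different interferers. They proposed two greedy sequential games. The first negotiates all subsets simultaneously. The second negotiates one subset at a time, in an order that is left to an agreed rule. They established convergence, observed good performance with two and four operators, and left a proof of near Pareto optimality for further research.

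Allocation over all subsets has also been studied with a central controller. By Carathéodory's theorem, an optimum needs no more subbands than there are cells [5] or user groups [6]. These results bound the total number of subbands in an exact optimum. They do not say what is lost when each transmitter may use only a few.

On the game-theoretic side, overlapping coalitions were studied in [7]. Budgeted minimum-effort games on graphs have prices of anarchy and stability equal to 2 for pairwise equilibria with linear rewards [8]. Existence of stable outcomes on hypergraphs is treated in [9]. We know of no earlier worst-case efficiency bound for the sequential games of [1], or for limited overlap under reciprocity.

In this paper we find the exact exponent of both losses, for proportional fair operators with $U$ users each. We construct networks in which the simultaneous game makes no agreement and the one-subset game ends in a partition, whatever the order of the subsets. Every operator is then worse off, by a factor $\Omega(N^{\beta(U)})$, than in a Nash equilibrium of the one-shot game. The exponent is positive for all $U\ge2$, and equals $1/3$ for $U=2$. Near Pareto optimality therefore fails in the worst case, and neither reciprocity nor the equilibrium requirement is the cause.

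Conversely, starting from private spectrum, an order chosen with knowledge of the channels attains this exponent in every network. If no subset may take more than $1/d$ of a member's entitlement, the best exponent drops to $\beta(U/d)$, which is zero at $d=U$. No protocol that confines each operator to $d$ shared subbands has a better exponent.

Three ingredients are borrowed. The hard network uses a Reed–Solomon code [10]. The sampling in Lemma 3 is a discrete relative of the Poisson functional representation [11]. The removal of unwilling members from a subset follows equal-share cost sharing [12]. All the statements we need about them are proved below.

Section II gives the system model, and Section III states the problem and the main theorem. Section IV proves the lower bound and Section V the upper bound. Section VI derives consequences for inter-operator sharing, and Section VII concludes.

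## II. System Model

We use the model of [1, Secs. II and VI]. The operators form a set $\mathcal N$ of size $N$. A *pattern* $\mathbf b$ gives a fraction $b_S\ge0$ of the spectrum to each nonempty $S\subseteq\mathcal N$, with $\sum_S b_S=1$. We call $x_S=Nb_S/|S|$ the *share* of $S$. The pattern is *reciprocal* if

$$\sum_{S\ni n}x_S=1\qquad\text{for all } n\in\mathcal N. \tag{1}$$

The *private share* of $n$ is $x_{\{n\}}$. A subset is *shared* if $|S|\ge2$ and $x_S>0$. The *overlap* of a pattern is the largest number of shared subsets containing one operator. The default of the mutual renting game (MRG) has all private shares equal to 1. The default of the resource pool game (RPG) has $x_{\mathcal N}=1$.

Each operator has exactly $U$ users, served by one or more transmitters. A user $u$ of operator $n$ has spectral efficiency $\mu_u(S)>0$ in each $S\ni n$, with

$$\mu_u(S)\ge\mu_u(T)\qquad\text{whenever } n\in S\subseteq T. \tag{2}$$

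The signal-to-interference-plus-noise model of [1] satisfies (2). A *network* is any collection of such data. The *yield* of $u$ in $S$ is $y_u(S)=|S|\,\mu_u(S)$, which is its rate per unit share, multiplied by $N$.

A *schedule* gives user $u$ bandwidth $w_{uS}\ge0$ in $S$, with total at most $b_S$ at each transmitter. The resulting rate is $r_u=\sum_S w_{uS}\mu_u(S)$. The utility $g_n(\mathbf b)$ is the maximum of $\sum_u\log r_u$ over the schedules of operator $n$. It is concave in $\mathbf b$ [1, Prop. 1]. Logarithms without a subscript are natural. Put

$$G_n=e^{g_n/U},\qquad W=\Big(\prod_n G_n\Big)^{1/N}.$$

Thus $W$ is the geometric mean of all user rates. Let $W^*$ be its maximum over all patterns, reciprocal or not. This is the stronger of the two centralized benchmarks in [1].

Every schedule satisfies

$$r_u\le R_u(\mathbf b):=\sum_{S\ni n}b_S\,\mu_u(S)=\frac1N\sum_{S\ni n}x_S\,y_u(S), \tag{3}$$

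and equal splitting achieves $r_u=R_u(\mathbf b)/U$ for all users at once. By (2), any schedule can be copied into the private bands of the MRG default at scale $1/N$. That default therefore has $W\ge W^*/N$.

## III. Problem Formulation

### A. Sequential games

In the one-shot game of [1], each operator bids shares satisfying (1) for the subsets that contain it. A reciprocal pattern is admissible if each $x_S$ lies between its current value and the bid of every member of $S$. The resolution rule selects an admissible pattern $\mathbf b$ farthest from the current one in $\ell_1$ distance. A bid is *greedy* if it maximizes the bidder's utility among the allowed bids. Ties are broken arbitrarily.

The *multi-dimensional sequential game* (MDSG, Algorithm 1 of [1]) repeats the one-shot game with greedy bids.

The *single-dimensional sequential game* (SDSG, Algorithm 2 of [1]) makes repeated passes through the subsets. In a *step* on $S$, with $|S|\ge2$, only $x_S$ and the private shares of the members of $S$ may change. Each member bids greedily on $x_S$. If all bids are on the same side of the current value, $x_S$ moves to the nearest bid, and otherwise it stays. By concavity, no step lowers any utility.

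### B. Agendas and caps

An *agenda* is a rule for ordering the subsets in each pass. Unless stated otherwise, it may depend on the network and on the history of play.

For an integer $1\le d\le U$, the *$d$-capped* SDSG also requires bids on $x_S$ to be at most $1/d$. The case $d=1$ is the game of [1].

### C. Efficiency loss

We consider two worst cases over networks with $N$ operators and $U$ users per operator.

- $L_{\rm agenda}(N)$ is the supremum of $W^*/W$, where $W$ is the limiting welfare that the best agenda guarantees in the $d$-capped SDSG from the MRG default.
- $L_{\rm overlap}(N)$ is the supremum of $W^*/W$, where $W$ is the best welfare of a reciprocal pattern with overlap at most $d$.

Define

$$j=\big\lfloor\sqrt{U/d}\big\rfloor,\qquad \beta=\beta(U/d)=1-\frac{U+d\,j(j+1)}{(2j+1)\,U}. \tag{4}$$

The function $t\mapsto t(1-\beta(t))$ interpolates $\sqrt t$ linearly between perfect squares. Hence $\beta\ge1-\sqrt{d/U}$, with equality when $U=dj^2$.

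| $U/d$ | 1 | 2 | 3 | 4 | 5 | 9 | 100 |
|---|---|---|---|---|---|---|---|
| $\beta$ | 0 | 1/3 | 4/9 | 1/2 | 14/25 | 2/3 | 9/10 |

**Theorem 1.** *Fix integers $1\le d\le U$ and let $N\to\infty$. If $U/d$ is not the square of an integer, then $L_{\rm agenda}(N)$ and $L_{\rm overlap}(N)$ are both $\Theta(N^\beta)$. Otherwise both are $\Omega(N^\beta)$ and $O(N^\beta\log N)$.*

The lower bounds follow from Theorem 2 and the upper bounds from Theorem 3.

## IV. A Network in Which Every Agenda Fails

Let $m\ge2$, let $q\ge U$ be an odd prime, and let $N\ge q^m$. Put $k=\lfloor N/q^m\rfloor$. Assign to each operator $n$ a polynomial $f_n$ over $\mathbb F_q$ of degree less than $m$, using every such polynomial $k$ or $k+1$ times. Fix distinct points $\xi_1,\dots,\xi_U\in\mathbb F_q$. For each $n$, fix an operator $\sigma(n)$ with $f_{\sigma(n)}=f_n+1$. Define

$$B_{n,i}=\{n':f_{n'}(\xi_i)=f_n(\xi_i)\},\qquad A_{n,i}=B_{n,i}\cup\{\sigma(n)\}.$$

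By interpolation, for fixed $n$, any $t\le m$ of the sets $B_{n,i}$ have between $kq^{m-t}$ and $2kq^{m-t}$ common members.

Each operator has one transmitter, and all transmit and noise powers equal 1. The $i$th user of operator $n$ has channel gain 0 from the other operators in $A_{n,i}$. It has gain 1 from all remaining operators, including $n$. Thus

$$\mu_{n,i}(S)=\log_2\Big(1+\frac1{1+|S\setminus A_{n,i}|}\Big). \tag{5}$$

With one transmitter, a schedule divides each share $x_S$ into parts $z_{uS}$, and

$$r_u=\frac1N\sum_S z_{uS}\,y_u(S),\qquad \sum_{u,S}z_{uS}\le1 \tag{6}$$

for every operator in a reciprocal pattern.

**Lemma 1.** *Fix an operator $n$ and a subset $S\ni n$.*

*(a) $y_{n,i}(\{n\})=1$, and $y_{n,i}(S)>1$ if $|S|\ge2$.*

*(b) The unique maximizer of $y_{n,i}$ is $A_{n,i}$.*

*(c) Let $J(S)=\{i:|S\setminus B_{n,i}|\le|S|/(2m)\}$. Then $y_{n,i}(S)\le3m$ for $i\notin J(S)$, and $y_{n,i}(S)\le4k\,q^{(m-|J(S)|)^+}$ for $i\in J(S)$.*

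*Proof.* Write $s=|S|$ and $D=|S\setminus A_{n,i}|$. By (5), $\mu_{n,i}(S)\le1$ and $\mu_{n,i}(S)<\frac{3}{2(1+D)}$.

(a) Since $D\le s-1$, the yield is at least $s\log_2(1+1/s)$. This exceeds 1 for $s\ge2$.

(b) Let $a=|A_{n,i}|\ge3$. If $D=0$, the yield is $s\le a$, with equality only for $S=A_{n,i}$. If $D\ge1$, the yield is less than $\frac32\cdot\frac{a+D}{1+D}\le\frac34(a+1)\le a$.

(c) If $i\notin J(S)$, then $1+D\ge|S\setminus B_{n,i}|>s/(2m)$, so the yield is at most $3m$. For the second bound, choose $t=\min(|J(S)|,m)$ indices in $J(S)$. At least half of $S$ lies in all $t$ corresponding sets $B_{n,i}$. Hence $s\le4kq^{m-t}$, and the yield is at most $s$. ∎

Part (a) makes every subset look attractive when it is considered alone. Part (c) says that a subset which suits many users of one operator must be small.

**Lemma 2.** *In this network the MDSG never leaves the MRG default or the RPG default. Under every agenda, the $d$-capped SDSG from the MRG default reaches only patterns of overlap at most $d$. For $d=1$ the same holds from the RPG default.*

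*Proof.* By (6) and Lemma 1(b), a greedy MDSG bid of $n$ is positive only on sets $A_{n,i}$. Consider $S=A_{n,i}$ and its member $n'=\sigma(n)$. Every set on which $n'$ bids positively contains $\sigma(n')$, whose polynomial is $f_n+2$. As $q$ is odd, $\sigma(n')$ is neither in $B_{n,i}$ nor equal to $\sigma(n)$. So $n'$ bids zero on $S$.

Every nonempty subset therefore receives a zero bid from some member, and every share that is zero stays zero. By (1), neither default can change.

For the SDSG, we show that every $x_S$ with $|S|\ge2$ remains in $\{0,1/d\}$. This holds initially. While it holds, all private shares are multiples of $1/d$. By (6) and Lemma 1(a), moving private share into $S$ strictly raises the utility of each member $n$. So $n$ bids $\min(1/d,\,x_S+x_{\{n\}})$, which lies in $\{0,1/d\}$. The step thus preserves the property, and (1) bounds the overlap by $d$. ∎

**Theorem 2.** *Let $1\le d\le U$ and $m=2j+1$. Let $q\ge U$ be an odd prime and $N\ge q^m$. In the network above, the one-shot MRG has a Nash equilibrium with outcome $\mathbf b^\circ$ such that every reciprocal pattern $\mathbf b$ of overlap at most $d$ satisfies*

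$$\frac{G_n(\mathbf b^\circ)}{G_n(\mathbf b)}\ \ge\ \frac{q^{m\beta}}{3m}\qquad\text{for every operator } n.$$

*This applies to every pattern reached in the games of Lemma 2.*

*Proof.* For each $i\le U$ and $c\in\mathbb F_q$, add share $1/U$ to the set $\{n:f_n(\xi_i)=c\}$. The resulting pattern $\mathbf b^\circ$ is reciprocal. Serving user $i$ of operator $n$ on $B_{n,i}$ gives every user a rate of at least $kq^{m-1}/(NU)$. Hence

$$G_n(\mathbf b^\circ)\ge\frac{kq^{m-1}}{NU}. \tag{7}$$

Suppose that all operators bid $\mathbf b^\circ$. This pattern is admissible and is farthest from the default in every coordinate, so it is selected. If one operator deviates, every $x_S$ with $|S|\ge2$ is still at most $x_S^\circ$, because of the other members' bids. The deviation can only turn shared resources into private ones. By Lemma 1(a), this does not raise the deviator's utility. So the bids form a Nash equilibrium.

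Now let $\mathbf b$ have overlap at most $d$, and fix $n$. Let $\gamma_i$ be the largest yield of its $i$th user over $\{n\}$ and the shared subsets containing $n$. By (6) and the inequality of arithmetic and geometric means,

$$G_n(\mathbf b)\le\frac1{NU}\Big(\prod_i\gamma_i\Big)^{1/U}.$$

By Lemma 1(c), $\gamma_i\le3mk\,q^{\nu_i}$, where $\nu_i$ is the sum of $(m-|J(S)|)^+$ over the shared subsets $S\ni n$ with $i\in J(S)$. Each such subset contributes $|J(S)|\,(m-|J(S)|)^+\le j(j+1)$ to $\sum_i\nu_i$. Therefore

$$G_n(\mathbf b)\le\frac{3mk}{NU}\,q^{dj(j+1)/U}.$$

Compare with (7), and note that $m-1-dj(j+1)/U=m\beta$ by (4). ∎

For every $N\ge(2U+2)^m$, Bertrand's postulate gives a suitable prime $q$ in $(N^{1/m}/2,\,N^{1/m}]$. The ratio in Theorem 2 is then at least $N^\beta/(3m2^m)$. This proves both lower bounds in Theorem 1.

## V. An Agenda Attaining the Exponent

We now consider an arbitrary network, and put $m=2j+1$. We first assign to each user a subset sampled from an optimal pattern. Each operator then forms $d$ groups of its users. Operators whose groups received the same samples negotiate together.

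We use $2N$ *labels*. Labels $1,\dots,N$ have weights $\omega_t=1/t$, and the other $N$ labels have weight $1/N$.

**Lemma 3.** *One can attach a subset $T_\ell\subseteq\mathcal N$ to each label $\ell$, and a label $\ell(u)$ to each user $u$, so that $T_{\ell(u)}$ contains the operator of $u$ and*

$$\frac1{NU}\sum_u\log\big(\omega_{\ell(u)}\,\mu_u(T_{\ell(u)})\big)\ge\log\frac{W^*}2. \tag{8}$$

*Proof.* See Appendix A. ∎

A *grouping* of $U$ users consists of $d$ disjoint groups, each of size $j$ or $j+1$. Some users may be left out. Let $c_u$ be the size of the group containing $u$, with $c_u=0$ if there is none.

**Lemma 4.** *There is $\eta\in[0,1]$, depending only on $U$ and $d$, such that for every $\psi\in\mathbb R^U$ some grouping satisfies*

$$\sum_u c_u\big(\psi_u+\eta|\psi_u|\big)\le\sum_u\psi_u. \tag{9}$$

*If $U\ne dj^2$, one can take $\eta>0$. If $U=dj^2$, one can take $\eta=0$ and require $\sum_uc_u=U$.*

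*Proof.* See Appendix B. ∎

The next lemma shows that one user with a large gain is enough to make an operator bid a fixed amount. Put $\epsilon=1/(4dU)$.

**Lemma 5.** *Consider a step of the $d$-capped SDSG on a subset $S$ with $x_S=0$. Let $n\in S$ have private share $P\ge1/d$. Suppose that some user $v$ of $n$ has yield at most $\gamma$ in every subset of positive share containing $n$, and that $\epsilon\,y_v(S)>\gamma$. Then every greedy bid of $n$ is at least $\epsilon$.*

*Proof.* Suppose that $t<\epsilon$ is a greedy bid, and take an optimal schedule at $x_S=t$. By (3),

$$Nr_v\le\gamma+t\,y_v(S)<2\epsilon\,y_v(S).$$

Raise $x_S$ by a small $\delta>0$. Shrink all private allocations of $n$ proportionally, and give the new bandwidth at the transmitter of $v$ to $v$. Since $P-t>1/(2d)$, every user keeps at least a fraction $1-2d\delta$ of its rate. User $v$ also gains $\delta y_v(S)/N$. The utility therefore changes by at least

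$$(U-1)\log(1-2d\delta)+\log\Big(1-2d\delta+\frac{\delta\,y_v(S)}{Nr_v}\Big).$$

This expression vanishes at $\delta=0$, where its derivative exceeds $-2dU+1/(2\epsilon)=0$. So $t$ was not optimal. ∎

**Theorem 3.** *For every network and every $1\le d\le U$, there is an agenda, depending on the network, with the following property. Within $dN/2$ steps, the $d$-capped SDSG from the MRG default reaches a pattern $\mathbf b$ of overlap at most $d$ with*

$$W(\mathbf b)\ge\frac{W^*}{650\,d^2U^3\,\Lambda\,N^\beta}.$$

*Here $\Lambda=2+\log N$ if $U=dj^2$, and otherwise $\Lambda$ depends only on $U$ and $d$.*

*Proof.* Take labels as in Lemma 3, and write $\omega_u$ and $T_u$ for the weight and subset of the label of $u$. The same convention applies to other quantities attached to labels.

*Step 1: grouping the users.* Let $\tau=N^{1/m}$. For each label put

$$\psi_\ell=\log\frac1{\tau\omega_\ell},\qquad \pi_\ell=\omega_\ell\,e^{-\eta|\psi_\ell|}.$$

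If $\eta=0$, then $\sum_\ell\pi_\ell\le Z:=2+\log N$. If $\eta>0$, comparison with integrals gives

$$\sum_\ell\pi_\ell\le1+\sum_{t\le\tau}\frac{t^{\eta-1}}{\tau^\eta}+\sum_{t>\tau}\frac{\tau^\eta}{t^{1+\eta}}\le Z:=2+\frac2\eta.$$

Set $\Lambda=Z$ if $U=dj^2$, and $\Lambda=Z^{j+1}$ otherwise.

For each operator $n$, apply Lemma 4 to the values $\psi_u$ of its users. This gives groups $J_1(n),\dots,J_d(n)$, containing $K_n$ users in total. In both cases, the sum of $c_u\log Z$ over the users of $n$ is at most $U\log\Lambda$.

Every group size $s$ satisfies $s^2=ms-j(j+1)$. Summing over the groups of $n$ and using (4),

$$\sum_uc_u-U=m\big(K_n-U(1-\beta)\big).$$

Since $\log(1/\pi_u)=\log\tau+\psi_u+\eta|\psi_u|$, inequality (9) gives

$$\sum_u c_u\log\frac1{\pi_u}\le\Big(\sum_uc_u-U\Big)\log\tau+\sum_u\log\frac1{\omega_u}.$$

Combining the last two displays, with all sums over the users of $n$,

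$$K_n\log N+\sum_uc_u\log\frac{\pi_u}Z\ \ge\ \sum_u\log\omega_u+U(1-\beta)\log N-U\log\Lambda. \tag{10}$$

*Step 2: partitioning the operators.* For $h\le d$, the $h$th *word* of $n$ is the list of labels of the users in $J_h(n)$, in any fixed order. Let $\mathcal C_h$ be the partition of $\mathcal N$ into classes with equal $h$th words. Let $s_C$ be the word length of class $C$.

If $n\in C\in\mathcal C_h$ and $u\in J_h(n)$, then every member of $C$ has a user with the label of $u$. Hence

$$C\subseteq T_u. \tag{11}$$

Fix $h$ and $s\in\{j,j+1\}$, and let $M$ operators have an $h$th word of length $s$. For a class $C$ with $s_C=s$, let $p_C$ be the product of $\pi_\ell/Z$ along its word. These numbers sum to at most 1, so the multinomial theorem gives

$$M!\prod_{C:\,s_C=s}\frac{p_C^{|C|}}{|C|!}\le1.$$

Also $M!\ge N^Me^{-N}$. Therefore

$$\sum_{C:\,s_C=s}\log(|C|!)\ \ge\ M\log N-N+\sum_{n:\,|J_h(n)|=s}\ \sum_{u\in J_h(n)}\log\frac{\pi_u}Z.$$

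Multiply by $s$ and sum over $s$ and $h$. The terms $-N$ contribute $-dmN\ge-3UN$. Applying (10) to every operator, we obtain

$$\sum_h\sum_{C\in\mathcal C_h}s_C\log(|C|!)\ \ge\ \sum_u\log\omega_u+NU\big[(1-\beta)\log N-3-\log\Lambda\big], \tag{12}$$

where the sum over $u$ now runs over all $NU$ users.

*Step 3: the agenda.* The agenda starts with $d$ stages. For a user $u$ of $n$, let $\gamma_u$ be its largest yield over $\{n\}$ and the subsets containing $n$ that are already on the agenda. These values never decrease. At the start of stage $h$, put

$$\theta_n=\max_{u\in J_h(n)}\frac{\epsilon\,\mu_u(T_u)}{\gamma_u}.$$

By (2), $\theta_n\le\epsilon$.

Within each $C\in\mathcal C_h$, list the operators in nonincreasing order of $\theta_n$, and let $\rho_h(n)$ be the position of $n$. Let $\kappa$ be the largest position whose occupant $n$ has $\kappa\theta_n>1$. If there is such a position, then $\kappa\ge2$, and we add the set $C'$ of the first $\kappa$ operators to the agenda. Otherwise we add nothing for this class.

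The subsets added in one stage are disjoint. So there are at most $dN/2$ steps, and the resulting overlap is at most $d$. The remaining subsets follow in any order.

We claim that every subset added receives a share in $[\epsilon,1/d]$. Assume this for the earlier stages. Before stage $h$, each private share is at least $1-(h-1)/d\ge1/d$. Every $n\in C'$ has $\kappa\theta_n>1$. By (2) and (11), it has a user $v$ with

$$\epsilon\,y_v(C')\ge\epsilon\kappa\,\mu_v(T_v)>\gamma_v.$$

In particular, $C'$ was not on the agenda before, so its share is zero. By Lemma 5 all members bid at least $\epsilon$, and the step selects the smallest bid. This proves the claim.

After stage $h$ we have

$$\gamma_u\ge\epsilon\,\rho_h(n)\,\mu_u(T_u)\qquad\text{for all } n \text{ and } u\in J_h(n). \tag{13}$$

If $n\in C'$, this follows from $y_u(C')\ge\kappa\,\mu_u(T_u)$. Otherwise it follows from $\rho_h(n)\theta_n\le1$. A user in no group has $\gamma_u\ge\mu_u(T_u)$ by (2).

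The positions in a class $C$ have product $|C|!$. So (13), (12) and (8) give, for the final values of $\gamma_u$,

$$\Big(\prod_u\gamma_u\Big)^{1/(NU)}\ge\frac{\epsilon\,W^*N^{1-\beta}}{2e^3\Lambda}. \tag{14}$$

*Step 4: the welfare.* Let $\mathbf b$ be the pattern after stage $d$. Obtain $\hat{\mathbf b}$ from it by lowering each share agreed in stage $d$ to $\epsilon$, and returning the difference to the private shares. Each agreed share lies between $\epsilon$ and the greedy bid of every member. Concavity therefore gives $g_n(\mathbf b)\ge g_n(\hat{\mathbf b})$ for all $n$.

In $\hat{\mathbf b}$, every subset added in the $d$ stages has share at least $\epsilon$. Every private share is at least $1/d-\epsilon\ge\epsilon$. Thus $R_u(\hat{\mathbf b})\ge\epsilon\gamma_u/N$, and equal splitting gives $r_u\ge\epsilon\gamma_u/(NU)$. With (14),

$$W(\mathbf b)\ge\frac{\epsilon^2\,W^*}{2e^3U\Lambda N^\beta}=\frac{W^*}{32e^3d^2U^3\Lambda N^\beta}.$$

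Finally, $32e^3<650$. ∎

Later steps lower no utility. Theorem 3 therefore gives both upper bounds in Theorem 1.

## VI. Applications: Inter-Operator Resource Sharing

The simulations in [1] run the MDSG and then the SDSG, with an agenda drawn from the operators' votes. Lemma 2 and Theorem 2 with $d=1$ cover this procedure, from either default and for any voting rule. With five users per operator, which is the mean load in those four-operator simulations, the worst-case loss is $\Omega(N^{14/25})$.

With more users, almost the whole possible factor $N$ can be lost. Take $d=1$, $U=j^2\ge4$, a prime $U<q\le2U$, and $N=q^m$ with $m=2j+1$. Then $N^{1-\beta}\le q^3\le m^6/8$ and $m\le\log N$. Theorem 2 gives a loss of at least $N/(\log N)^7$, with at most $(\log N)^2$ users per operator.

Theorem 3 uses knowledge of the channels. Without it, the uncapped game has linear loss for every $U$.

**Proposition 1.** *Let $d=1$. Consider a possibly random agenda that depends on the network only through earlier SDSG bids and outcomes. For every $N$ and $U$, there is a network in which the SDSG from the MRG default has expected limiting welfare at most $6W^*/N$.*

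*Proof.* Colour the operators red or blue, independently and uniformly. Use single transmitters and unit powers as in Section IV. Give each user gain 0 from the other operators of its own colour, and gain 1 from all remaining operators.

Lemma 1(a) holds for every colouring. As in Lemma 2, each bid then depends only on the current shares, and all shares remain 0 or 1. So the game ends in a partition that is independent of the colouring.

An operator in a block of size $s$ has $D\sim\mathrm{Bin}(s-1,\frac12)$ interferers, and $\mathbb E[1/(1+D)]\le2/s$. Its expected yield is at most 3. Since $W$ is at most the arithmetic mean of the $G_n$, we get $\mathbb E\,W\le3/(NU)$. Some fixed colouring also satisfies this bound.

For any colouring, give share 1 to each nonempty colour class. The geometric mean over operators of their class sizes is at least $N/2$. Hence $W^*\ge1/(2U)$. ∎

The lower bound also extends to the $\alpha$-fair schedulers of [1] with $\alpha>1$. For these, let $G_n$ be the largest achievable value of $\big(\frac1U\sum_ur_u^{1-\alpha}\big)^{1/(1-\alpha)}$.

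**Proposition 2.** *Fix $\alpha>1$ and $d<U$. For all large $N$, there is a network in which one reciprocal pattern gives every operator $\Omega(N^{1-1/\lceil U/d\rceil})$ times the value of $G_n$ that it gets in any reciprocal pattern of overlap at most $d$. Lemma 2 holds in this network.*

*Proof.* Use the network of Section IV with $m=\lceil U/d\rceil\ge2$ and $q>N^{1/m}/2$. The proof of Lemma 2 uses only that utilities increase strictly in each rate. The bound (7) also remains valid.

Fix an operator and a pattern of overlap at most $d$. By Lemma 1(c), each shared subset gives a yield above $3mk$ to at most $m-1$ of its users. As $d(m-1)<U$, some user has rate at most $3mk/N$. Hence $G_n\le U^{1/(\alpha-1)}\,3mk/N$. Comparison with (7) gives a ratio $\Omega(q^{m-1})$. ∎

## VII. Conclusion

For proportional fair operators with $U$ users each and private defaults, the best agenda for the single-dimensional game of [1] has worst-case loss exponent exactly $\beta(U)$. The loss arises because greedy operators can commit their whole entitlement to the first subset that beats private use. Capping each agreement at $1/d$ lowers the exponent to $\beta(U/d)$, which is optimal for overlap $d$. At $d=U$, the best agenda loses only $O(\log N)$ for fixed $U$.

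Our results leave three matters open. A logarithmic gap remains when $U/d$ is a perfect square. The agenda of Theorem 3 is built from a centralized optimum, and we give no distributed way to find it. Finally, the hard networks are large and their gains are not derived from planar path loss. They do not contradict the simulations in [1], and geometric assumptions may allow better bounds.

## Appendix A: Proof of Lemma 3

Let $\mathbf b^*$ attain $W^*$, and write $R_u=R_u(\mathbf b^*)>0$. By (3), the geometric mean of the $R_u$ is at least $W^*$.

Draw $T_1,T_2,\dots$ independently, with $\Pr(T_t=S)=b_S^*$. Attach $T_1,\dots,T_N$ to the first $N$ labels, and the $N$ singletons to the other labels.

For a user $u$ of operator $n$, let $X_t=\mu_u(T_t)$ if $n\in T_t$, and $X_t=0$ otherwise. Then $\mathbb EX_t=R_u$. Put

$$Y_u=\max\Big\{\frac{\mu_u(\{n\})}N,\ \max_{t\le N}\frac{X_t}t\Big\}>0,$$

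and give $u$ a label attaining this maximum. Its subset contains $n$, and $Y_u=\omega_{\ell(u)}\mu_u(T_{\ell(u)})$.

By (2), $X_t\le\mu_u(\{n\})$. So $Y_u\ge X_t/t$ for every $t\ge1$, including $t>N$. For $z>0$, it follows that

$$\Pr\Big(\frac{R_u}{Y_u}>z\Big)\le\prod_{t\ge1}\Big(1-\Pr\Big(\frac{zX_1}{R_u}\ge t\Big)\Big)\le\exp\Big(-\mathbb E\Big\lfloor\frac{zX_1}{R_u}\Big\rfloor\Big)\le e^{1-z}.$$

Thus $\mathbb E[R_u/Y_u]\le\int_0^\infty\min(1,e^{1-z})\,dz=2$. By Jensen's inequality, $\mathbb E\log(R_u/Y_u)\le\log2$. For some draw, the average of $\log(R_u/Y_u)$ over all users is therefore at most $\log2$. This gives (8). ∎

## Appendix B: Proof of Lemma 4

In any grouping, $\sum_uc_u$ is the sum of the squared group sizes. Call a grouping *small* if all its groups have size $j$. Small groupings exist because $dj\le dj^2\le U$.

If $U=dj^2$, a uniformly random small grouping has $\mathbb Ec_u=1$ for every $u$. Some small grouping then satisfies (9) with $\eta=0$, and it has $\sum_uc_u=U$.

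Suppose that $U>dj^2$. Let $a=\min(d,\,U-dj)\ge1$. Call a grouping *large* if exactly $a$ of its groups have size $j+1$. A large grouping has $\sum_uc_u=dj^2+a(2j+1)$, and this exceeds $U$. Indeed, if $a=d$, it equals $d(j+1)^2>U$. If $a=U-dj$, it exceeds $dj^2+a\ge U$.

We can therefore mix a uniformly random small grouping with a uniformly random large one, both with positive probability, so that $\mathbb Ec_u=1$ for all $u$. Define

$$F(\psi)=\min_{\text{groupings}}\ \sum_u(c_u-1)\psi_u.$$

The sum has expectation zero under the mixture, so $F\le0$.

Suppose that $F(\psi)=0$. Then the sum vanishes for every small grouping. Since $dj<U$, for any two users there is a small grouping that contains the first and omits the second. Exchanging them shows that their values of $\psi$ are equal. So $\psi$ is constant, and $(dj^2-U)\psi_1=0$ gives $\psi=0$.

The function $F$ is continuous and positively homogeneous. By compactness of the unit sphere, $F(\psi)\le-\eta_0\sum_u|\psi_u|$ for some $\eta_0>0$. As $c_u\le U$, a minimizing grouping satisfies (9) with $\eta=\min(1,\eta_0/U)$. ∎
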